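\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[utf8]{inputenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\medskip\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newcommand{\W}{\mathcal W}
\newcommand{\La}{\mathcal L}
\newcommand{\D}{\mathcal D}

\title{When width cannot replace incremental training:\\ a stage hierarchy for shallow tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small
{\bf Abstract}. Incremental training enlarges a network in stages, adding neurons with zero output weights at approximately stationary points. We prove that it can achieve what the same neurons cannot achieve when they are all trained from the start. For every $k$ we construct a one-dimensional regression problem with the following property. If a tanh network with one hidden layer is trained by gradient flow in $r\le k$ stages, it converges to one fixed function with $r$ neurons, whatever the number of neurons added at each stage. The limit is a local minimum made of duplicated neurons, and it explains a fraction close to $r/k$ of the label variance. For large $k$, standard training ($r=1$) thus barely improves on a constant, while $k$ neurons added one at a time fit almost exactly.

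The result requires bounded initial weights and labels that are large compared with the final width $N$. A label scale $CN$, which is the mean-field scaling, suffices if the initial input weights are bounded away from zero and the output weights start at zero. This linear dependence is optimal. For the usual uniform initializations, a label scale polynomial in $N$ suffices with high probability.
\end{quote}

\section{Introduction}
A neural network is trained by applying a local method to a nonconvex problem
\[
\min_\theta\ R_{emp}(\theta),
\]
and the quality of the result depends on which stationary point the method approaches. Fukumizu and Amari \cite{FA} showed that every stationary point of a shallow network reappears in all wider networks, with some neurons duplicated, and that these copies can be local minima.

De Santis, Liuzzi, Lucidi and Tronci \cite{DLLT} extended the embeddings to multilayer networks and derived from them an incremental training algorithm (ITA). It trains a narrow network until the gradient is small, inserts random neurons with zero output weights, and repeats. In their experiments ITA often does better than standard training of the full network. Their theory explains why ITA leaves the stationary point it has just reached, but two questions remain. Does standard training really end at embedded stationary points? And do the stages accomplish anything that more neurons, present from the beginning, would not?

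\par\medskip
Much is now known about the embedded points themselves \cite{Zhang,Simsek,DLS26}, about the dynamics in their neighborhood \cite{Wei}, and about the existence of bad local minima at arbitrary width \cite{PS,DLS22,Zim}. These results do not determine where a run from an ordinary initialization ends. Guarantees for greedy and splitting methods \cite{Barron,Bach,LWW} bound the error of a growing network or show that it descends, but give no lower bound for standard training. Du et al.\ \cite{Du17} separate gradient descent from its perturbed version by means of saddle points, on a function that is not the risk of a network.

The closest result that we know is due to Boursier and Flammarion \cite{BF}. They exhibit three samples on which a ReLU network with small initialization converges to a spurious stationary point, however wide it is. A related failure of ReLU networks is proved in \cite{HS}. Both works concern a single round of training and use the piecewise linearity of the activation.

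\par\medskip
We answer both questions for tanh networks with one hidden layer and square loss, the model used in the experiments of \cite{DLLT}. All weights and biases are trained, and the local method is gradient flow. For every $k$ and $\varepsilon>0$ we construct a data set with $7k+1$ distinct real inputs, and functions $F_1,\dots,F_k$, where $F_r$ has $r$ neurons. Let the labels be multiplied by $Y$, and let $N$ neurons be distributed in any way over $r\le k$ stages. If $Y$ is large enough compared with $N$, then
\begin{itemize}
\item[-] training converges to a local minimum at which the network computes $YF_r$;
\item[-] the neurons of each stage merge into copies of a single neuron;
\item[-] the final risk, divided by that of the best constant, is within $\varepsilon$ of $1-r/k$.
\end{itemize}
On these data the outcome depends only on the number of stages. Each further stage gives an improvement that no admissible increase of the width can give.

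We need $Y\ge CN$ for a deterministic class of bounded initializations. This amounts to the mean-field scaling, in which one data set serves for all widths. For uniform random initializations, including that of \cite{DLLT}, we need $Y\ge (N/\eta)^C$, and the conclusion holds with probability at least $1-\eta$. Some such condition is necessary: within the deterministic class, standard training can reach zero risk with a number of neurons proportional to $Y$.

\par\smallskip
The proof starts from an idea of \cite{MBG}, also used in \cite{BF}: while neurons contribute little to the output, they all climb the same potential, defined by the residual. We arrange that this potential leads all new neurons to the same place. There, six samples of very small weight create a well, which confines a neuron as long as its output weight is positive. An energy estimate then shows that neurons in one well exchange only a negligible amount of output weight over infinite time. Hence none of them becomes available again.

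\par\smallskip
Section \ref{sec:2} fixes the notation. Section \ref{sec:3} constructs the data, and Section \ref{sec:4} studies a group of added neurons. Section \ref{sec:5} states the algorithm and proves the main theorem. Section \ref{sec:6} compares incremental and standard training, and Section \ref{sec:7} lists what remains open.

\section{Network and notation}\label{sec:2}
We consider networks
\[
f(x,\theta)=b+\sum_j a_j\,g_{v_j}(x),\qquad g_v(x)=\tanh(wx+\sigma),\quad v=(w,\sigma)\in\mathbb R^2 .
\]
Replacing $(a_j,v_j)$ by $(-a_j,-v_j)$ preserves $f$ and commutes with gradient flow. We make such \emph{sign changes} freely.

A \emph{data set} consists of finitely many distinct inputs $x^p$, labels $y^p$ and positive rational weights $\pi_p$. It is thus an ordinary training set with repeated samples. We write $\langle F,G\rangle=\sum_p\pi_pF(x^p)G(x^p)$ and $\Pi=\sum_p\pi_p$, and $\|\cdot\|$ is the corresponding norm. For a \emph{label scale} $Y\ge1$, the empirical risk is
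\[
R_{emp}(\theta)=\frac1{2\Pi}\|Yy-f(\cdot,\theta)\|^2=\frac{Y^2}{\Pi}\,\ell(F),\qquad F=\frac fY,\quad \ell(F)=\frac12\|y-F\|^2 .
\]
We call $F$ the \emph{output}. Scaling the labels by $Y$ is the same as putting a factor $1/Y$ in front of the network. Taking $Y$ proportional to the width therefore gives the mean-field scaling \cite{CB,COB}.

The \emph{potential} of an output $F$ is
\[
\varphi_F(v)=\langle y-F,g_v\rangle .
\]
In the time variable $s=Yt/\Pi$, the gradient flow $d\theta/dt=-\nabla R_{emp}(\theta)$ becomes
\begin{equation}\label{flow}
a_j'=\varphi_F(v_j),\qquad v_j'=a_j\nabla\varphi_F(v_j),\qquad b'=\langle y-F,1\rangle ,
\end{equation}
and we have
\begin{equation}\label{energy}
\nabla R_{emp}=-\frac Y\Pi\,\theta',\qquad \ell'=-\frac{|\theta'|^2}{Y}.
\end{equation}
Since $\ell\ge0$, the flow exists for all positive times. The \emph{mass} of a set of neurons is $\sum|a_j|/Y$.

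Our data sets are small modifications of the following ones.

\begin{definition}\label{chain}
A \emph{base set} is a data set with inputs in $[0,1/8]$, $\Pi=1$ and $\langle y,1\rangle=0$. A \emph{gap} is an interval between consecutive inputs. Given $k$ distinct gaps with midpoints $\zeta_1,\dots,\zeta_k$, and $S\subseteq\{1,\dots,k\}$, let
\[
V_S=\mathrm{span}\{1,\ \sign(x-\zeta_l):l\in S\},\qquad E(S)=\tfrac12\,\mathrm{dist}(y,V_S)^2 .
\]
For $0\le i\le k$, let $\bar y_i$ be the projection of $y$ on $V_{\{1,\dots,i\}}$, and put $E_i=E(\{1,\dots,i\})$. The gaps form a \emph{chain} if, for $i=1,\dots,k$,
\begin{itemize}
\item[(C1)] $y-\bar y_{i-1}$ is nonpositive to the left of $\zeta_i$, nonnegative to the right of $\zeta_i$, and nonzero at both endpoints of the $i$-th gap;
\item[(C2)] $E(\{1,\dots,i\}\setminus\{l\})>E_{i-1}$ for every $l<i$.
\end{itemize}
\end{definition}

Examples are given in Section \ref{sec:6}. Until then, a base set with a chain is fixed. The construction has a small parameter $\delta$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the base set and its chain. Constants $c_\delta,C_\delta$ may also depend on $\delta$. All of them may change from line to line, and none depends on $Y$ or on the number of neurons.

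\section{Adding six samples to each gap}\label{sec:3}
The added samples will produce the following function, which has a nondegenerate local maximum at the end of a corridor.

\begin{proposition}\label{psi}
For every $Z>0$ there are $\beta_1,\beta_2,\beta_3\in\mathbb R$, $0<u_-<u_+$ and $c_0>0$ such that
\[
\psi(u,z)=\sum_{t=1}^3\beta_t\big[\tanh(z+tu)-\tanh(z-tu)\big]
\]
has the following properties for $|z|\le Z$:
\begin{itemize}
\item[a)] $\psi_u>0$ for $0\le u\le u_-$, and $\psi_u<0$ for $u=u_+$;
\item[b)] $\psi_z(u,Z)=-\psi_z(u,-Z)\le-c_0u$ for $0\le u\le u_+$;
\item[c)] the Hessian of $\psi$ is negative definite for $u_-\le u\le u_+$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $(\beta_1,\beta_2,\beta_3)=(12M,-9M^2,2M^3)$ with $M$ large, and put $\lambda=Me^{-2u}$. The $t$-th bracket equals
\[
T_t(u,z)=\frac{2\sinh 2tu}{\cosh 2tu+\cosh 2z},
\]
which is even in $z$. For $u\ge0$ and $|z|\le Z$, the quantities $\partial_uT_t(u,z)$ and $-\partial_zT_t(u,Z)$ equal $e^{-2tu}$ and $\min(u,1)e^{-2tu}$ respectively, up to positive factors bounded above and below in terms of $Z$. Hence there is $\lambda_0>4$, independent of $M$, such that the term $t=3$ dominates both derivatives when $\lambda\ge\lambda_0$. This gives a) and b) in that range.

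Let $u_*=\frac12\log(M/2)$, so that $\lambda=2e^{-2(u-u_*)}$. On the range $1\le\lambda\le\lambda_0$, the function $\psi-2\sum\beta_t$ of the variables $(u-u_*,z)$ converges in $C^2$, as $M\to\infty$, to
\[
-4P\cosh 2z,\qquad P=2\lambda^3-9\lambda^2+12\lambda .
\]
We have $P>0$ and $dP/d\lambda=6(\lambda-1)(\lambda-2)$. Thus $P_u<0$ for $\lambda>2$, $P_u>0$ for $1<\lambda<2$, and $P_u=0<P_{uu}$ at $u_*$. Choose $u_\pm=u_*\pm d$, with $d$ independent of $M$ and so small that $PP_{uu}>P_u^2$ and $1<\lambda<4$ on $[u_-,u_+]$. The Hessian of the limit then has negative diagonal and determinant
\[
64\,(PP_{uu}\cosh^22z-P_u^2\sinh^22z)>0 .
\]
So the limit satisfies the required sign conditions strictly, on compact sets, and $\psi$ satisfies them for large $M$.
\end{proof}

For each $i$ define the \emph{reference potential}
\[
\varphi_i(v)=\sum_p\rho_p\,g_v(x^p),\qquad \rho_p=\pi_p\big(y^p-\bar y_{i-1}(x^p)\big),
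\]
where the sum runs over the base set. Note that $\sum_p\rho_p=0$. Let $\rho_-<0<\rho_+$ be the coefficients at the endpoints of the $i$-th gap. Fix $Z$ so large that, for every $i$,
\begin{equation}\label{Z}
4e^{-4Z}\sum_p|\rho_p|\le\tfrac1{100}\min(|\rho_-|,\rho_+),
\end{equation}
and take $\beta_t,u_\pm$ from Proposition \ref{psi}.

Let $1/\delta$ be a large integer. The data set $\D_\delta$ consists of the base set and, for $i=1,\dots,k$, six \emph{guards} with
\[
\text{inputs }\zeta_i\pm t\delta,\qquad \text{labels }\pm\beta_t\delta^{-2},\qquad \text{weights }\delta^5\qquad(t=1,2,3).
\]
From now on $\ell$, $\varphi_F$ and $\langle\cdot,\cdot\rangle$ refer to $\D_\delta$, and $\delta$ is always assumed to be small enough. In particular $\Pi\le2$. The labels still have mean zero, so the best constant output is $0$.

Let $B_0$ be such that $\frac12\sum\pi_p(y^p-F(x^p))^2\le E_0+1$, the sum being over the base set, implies $|F|\le B_0$ at the base inputs. Put $B=5B_0+7$, and call $F$ \emph{moderate} if $|F|\le B$ at all inputs. For moderate $F$ the weighted residuals of the guards are $\pm\beta_t\delta^3+O(\delta^5)$, and the guards contribute $O(\delta)$ to $\ell(F)$.

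For the $i$-th gap, with midpoint $\zeta=\zeta_i$ and half-length $h$, we use the coordinates
\[
z=\sigma+\zeta w,\qquad \xi=\frac{w-\zeta\sigma}{1+\zeta^2}=w-\nu z,\qquad\text{where } \nu=\frac\zeta{1+\zeta^2}.
\]
They are orthogonal, and an ascent curve $v'=\nabla\varphi(v)$ satisfies $\xi'=\partial_\xi\varphi/(1+\zeta^2)$ and $z'=(1+\zeta^2)\partial_z\varphi$. A sample at $x$ has preactivation $z+w(x-\zeta)$, and
\begin{equation}\label{der}
\partial_\xi g_v(x)=(x-\zeta)\sech^2(wx+\sigma),\qquad
\partial_z g_v(x)=\big(1+\nu(x-\zeta)\big)\sech^2(wx+\sigma).
\end{equation}
The factor $1+\nu(x-\zeta)$ lies in $[1/2,2]$. The $i$-th \emph{well} is the rectangle
\[
\W_i=\{v:\ u_-\le\delta\xi\le u_+,\ |z|\le Z\}.
\]
For moderate $F$, the six guards of this gap contribute to $\varphi_F$ the term
\begin{equation}\label{own}
\delta^3\psi(\delta w,z)+\delta^5\chi(\delta w,z),
\end{equation}
where $\chi$ depends on $F$ and has $C^2$ norm $O(1)$.

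\begin{proposition}\label{well}
For $v\in\W_i$ we have $g_v(x)=\sign(x-\zeta_i)+O(\delta)$ at the base inputs. Moreover, for every moderate $F$:
\begin{itemize}
\item[a)] $\nabla\varphi_F$ points strictly inwards on each side of $\W_i$;
\item[b)] $\nabla^2\varphi_F\preceq-c_\delta I$ on $\W_i$;
\item[c)] the oscillation of $\varphi_F$ on $\W_i$ is $O(\delta^3)$.
\end{itemize}
\end{proposition}
\begin{proof}
Use the coordinates $(u,z)=(\delta\xi,z)$. Every sample other than the six guards has distance at least $h$ from $\zeta$. On $\W_i$, the corresponding function $g_v(x)$ therefore differs from $\sign(x-\zeta)$ by $O(\delta^{-2}e^{-c/\delta})$ in $C^2$. Since $\delta w=u+\delta\nu z$, formula (\ref{own}) gives
\[
\varphi_F=\text{constant}+\delta^3\big(\psi(u,z)+O(\delta)\big)\quad\text{in }C^2\big([u_-,u_+]\times[-Z,Z]\big).
\]
The claims follow from Proposition \ref{psi}.
\end{proof}

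The wells exist for every moderate output. Which well attracts new neurons depends on the residual. Let $\kappa>0$ be a small constant, and call $F$ \emph{$i$-close} if it is moderate and $|F-\bar y_{i-1}|\le\kappa$ at the base inputs. In that case
\begin{equation}\label{close}
\|\varphi_F-\varphi_i\|_{C^2(\mathbb R^2)}\le C(\kappa+\delta^3).
\end{equation}
In the $(w,\sigma)$ plane, let $\La=[1/2,3]\times[-30,30]$.

\begin{proposition}\label{funnel}
The constant $\kappa$ can be chosen, independently of $\delta$, so that the following holds for each $i$.
\begin{itemize}
\item[a)] If $F$ is $i$-close, then $\partial_w\varphi_F\ge c$ and $|\partial_\sigma\varphi_F|\le9\,\partial_w\varphi_F$ on $[-2,2]\times[-30,30]$.
\item[b)] Let $dv/dq=\nabla\varphi_{F(q)}(v)$ on an interval starting at $q=0$, where $v(0)\in\La$ and $F(q)$ is continuous and $i$-close. Then $\varphi_{F(q)}(v(q))\ge c$ throughout, and $v(q)\in\W_i$ whenever $q\ge C_\delta$.
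\end{itemize}
\end{proposition}
\begin{proof}
By (C1), the function $\omega(x)=\sum_{x^p>x}\rho_p$ is nonnegative, and it is positive on the $i$-th gap. Since $\sum\rho_p=0$,
\begin{equation}\label{int}
\varphi_i(v)=w\,J(v),\qquad J(v)=\int_0^{1/8}\omega(x)\sech^2(wx+\sigma)\,dx>0 .
\end{equation}
For $|w|\le2$, differentiation under the integral gives $\partial_w\varphi_i\ge J/2$ and $|\partial_\sigma\varphi_i|\le4J$. With (\ref{close}), this proves a). We prove b) in three steps.

\par\smallskip\noindent
{\em Step 1: ascent of $\varphi_i$ from $\La$.} Put $\Sigma=\sum_p|\rho_p|\sech^2(wx^p+\sigma)$. By (C1) and (\ref{der}),
\[
c\Sigma\le\xi'\le C\Sigma,\qquad |v'|\le C\Sigma .
\]
If $\xi$ were bounded, the curve would have finite length, and $\Sigma$ would be bounded below along it. This is contradictory, so $\xi\to\infty$. Along the curve, $\varphi_i\ge\min_\La\varphi_i>0$, and hence $w>0$. If $w$ were bounded on a sequence $q\to\infty$, then $\sigma\to-\infty$ on that sequence, and (\ref{int}) would give $\varphi_i\to0$. Therefore $w\to\infty$.

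For $wh\ge Z$ and $z\ge Z$ we have
\begin{equation}\label{ratio}
\sech^2(z+wh)\le4e^{-4\min(z,wh)}\sech^2(z-wh)\le4e^{-4Z}\sech^2(z-wh).
\end{equation}
All samples to the right of $\zeta$ have preactivation at least $z+wh$. By (\ref{Z}), their total contribution to $\Sigma$ is at most $1/100$ of that of the left endpoint. Thus $\partial_z\varphi_i\le-\Sigma/4$, and $z'\le-c\,\xi'$. Symmetrically, $z'\ge c\,\xi'$ when $wh\ge Z$ and $z\le-Z$. For any $\xi_1\ge Z+Z/h$, the curve therefore enters the open half-strip
\[
\mathcal S=\{\xi>\xi_1,\ |z|<Z\},
\]
which is forward invariant. By compactness there is a time $q_0$, depending on $\xi_1$, at which all curves from $\La$ lie in $\mathcal S$.

\par\smallskip\noindent
{\em Step 2: the corridor.} Consider the set $\xi_1\le\xi\le u_-/\delta$, $|z|\le Z$, and an $i$-close $F$. For small $\kappa$, the weighted residuals at the endpoints of the gap are within a factor $2$ of $\rho_\pm$. By (\ref{Z}), (\ref{der}) and (\ref{ratio}), the two endpoints together contribute at least $ce^{-2wh}$ to $\partial_\xi\varphi_F$. On the sides $z=\pm Z$ they also contribute at least $ce^{-2wh}$ to $\mp\partial_z\varphi_F$.

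The other base samples and the guards of the other gaps have distance at least $h+c$ from $\zeta$. They contribute $O(e^{-2w(h+c)})$, which is dominated if $\xi_1$ is large.

By (\ref{own}) and Proposition \ref{psi}, the six guards contribute at least $c\delta^4$ to $\partial_\xi\varphi_F$. On the sides $z=\pm Z$ they contribute at least $\delta^4(c_0w-C)$ to $\mp\partial_z\varphi_F$, and this is positive if $\xi_1$ is large.

Fix such a $\xi_1$, independent of $\delta$ and of the small $\kappa$. An ascent curve in the corridor then moves with $\xi'\ge c\delta^4$ and cannot cross $z=\pm Z$. It enters $\W_i$ within time $C_\delta$, and stays there by Proposition \ref{well}. Also $\varphi_i\to\sum|\rho_p|$ as $\xi\to\infty$ with $|z|\le Z$, so we may assume $\varphi_i\ge c$ on $\mathcal S$.

\par\smallskip\noindent
{\em Step 3: perturbation.} By (\ref{close}) and Gronwall's inequality, the curve in b) stays within $C(\kappa+\delta^3)$ of the reference curve up to time $q_0$. For small $\kappa$ and $\delta$ it lies in the corridor at that time, and Step 2 applies. The lower bound on $\varphi_F$ follows from (\ref{close}) and the lower bounds on $\varphi_i$.
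\end{proof}

\section{Adding $K$ neurons to the hidden layer}\label{sec:4}
A neuron is \emph{settled} if, after a sign change if needed, $a>0$ and $v$ lies in a well. Throughout this section we assume $\ell(F)\le E_0+1$. Then $\varphi_F$ and its first two derivatives are bounded by $C$, and so is $|b'|$.

We first record what the positions of the neurons say about the output.

\begin{proposition}\label{bounds}
Let a network consist of neurons settled in $\W_1,\dots,\W_i$, with masses $A_1,\dots,A_i\ge0$, and of further neurons with total mass $m\le1$.
\begin{itemize}
\item[a)] $|F|\le B-1$ everywhere, and $\sum_lA_l+|b|/Y\le C$.
\item[b)] $\ell(F)\ge E(\{1,\dots,i\}\setminus\{l\})-C(A_l+m+\delta)$ for $l\le i$.
\item[c)] Suppose that $m=0$, all $A_l$ are positive, and $\|\theta'\|_\infty\le2\delta$. Then $F=\bar y_i+O(\delta)$ at the base inputs, and $\ell(F)=E_i+O(\delta)$.
\end{itemize}
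\end{proposition}
\begin{proof}
A settled neuron has $g_v\le-1/2$ at the smallest base input and $g_v\ge1/2$ at the largest. Comparing the values of $F$ at these inputs gives $\sum A_l\le2B_0+2$. The oscillation of $F$ on $\mathbb R$ is at most $2(\sum A_l+m)\le4B_0+6$, and a) follows.

By Proposition \ref{well}, at the base inputs,
\[
F=\frac bY+\sum_{l\le i}A_l\sign(x-\zeta_l)+O(m+\delta).
\]
Dropping the $l$-th term proves b). In c), the same formula shows that $F$ is within $O(\delta)$ of $V_{\{1,\dots,i\}}$ on the base set. The equations for $a_j'$ and $b'$ show that $y-F$ is orthogonal to that space up to $O(\delta)$. Hence $F=\bar y_i+O(\delta)$ there, and the value of $\ell$ follows.
\end{proof}

The next proposition uses the identities
\begin{equation}\label{convex}
\begin{gathered}
\ell(F)-\ell(F^\circ)=\tfrac12\|F-F^\circ\|^2-\langle y-F^\circ,F\rangle+\langle y-F^\circ,F^\circ\rangle,\\
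\langle y-F^\circ,F\rangle=\frac bY\langle y-F^\circ,1\rangle+\sum_j\frac{a_j}Y\,\varphi_{F^\circ}(v_j).
\end{gathered}
\end{equation}

\begin{proposition}\label{stable}
Let $\theta^\circ$ have output $F^\circ$. Suppose that all its neurons are settled, and that they occupy exactly the wells $\W_1,\dots,\W_r$.
\begin{itemize}
\item[a)] Assume that $a_j^\circ\ge1$ for all $j$, and that $\|\theta'\|_\infty\le2/Y$ at $\theta^\circ$. Let another network, with $\ell(F)\le\ell(F^\circ)$, consist of neurons settled in these wells and of further neurons with mass $m\le1$. Then
\[
\|F-F^\circ\|^2\le Cm+C_\delta/Y .
\]
\item[b)] If $\theta^\circ$ is stationary, then it is a local minimum, and its neurons in each well have the same $v$. The function $F^\circ$ is the same for all such stationary points, whatever their width and whatever $Y$.
\end{itemize}
\end{proposition}
\begin{proof}
a) Each occupied well contains a point at which $\varphi_{F^\circ}$ and its gradient are $O(1/Y)$. By concavity, $\varphi_{F^\circ}\le C_\delta/Y$ on the whole well. Settled neurons have positive output weights, so Proposition \ref{bounds}a) gives
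\[
\langle y-F^\circ,F\rangle\le Cm+C_\delta/Y,\qquad |\langle y-F^\circ,F^\circ\rangle|\le C/Y .
\]
Now use (\ref{convex}).

b) Stationarity gives $\varphi_{F^\circ}(v_j)=0$ and $\nabla\varphi_{F^\circ}(v_j)=0$. By Proposition \ref{well}, all neurons in $\W_l$ sit at the unique maximizer $v_l^*$ of $\varphi_{F^\circ}$ on $\W_l$. This point is interior, and $\varphi_{F^\circ}\le0$ on the well. Hence (\ref{convex}) yields
\begin{equation}\label{min}
\ell(F)\ge\ell(F^\circ)+\tfrac12\|F-F^\circ\|^2
\end{equation}
for every network whose neurons are all settled in $\W_1,\dots,\W_r$. In particular, $\theta^\circ$ is a local minimum.

Given two such stationary points, apply (\ref{min}) in both directions. Their outputs agree on the data, so they have the same potential and the same $v_l^*$. The functions $1,g_{v_1^*},\dots,g_{v_r^*}$ are linearly independent on the base set, since they are close to a constant and to steps in distinct gaps. So the coefficients agree as well.
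\end{proof}

A settled neuron could become free again by losing its output weight to other neurons in its well. The following estimate limits this exchange, uniformly in time and for each individual neuron.

\begin{proposition}\label{drift}
Consider a time interval on which $F$ is moderate. Neurons with zero output weight may be inserted during it. Suppose that $K$ given neurons stay in one well, with $c\Lambda\le a_j\le C\Lambda$, where $\Lambda=Y/K$. Then each difference $a_j-a_{j'}$ between them changes by at most $C_\delta/\Lambda$ over the interval.
\end{proposition}
\begin{proof}
Insertions do not change $\ell$. By (\ref{energy}),
\[
\sum_j\int a_j^2\,|\nabla\varphi_F(v_j)|^2\,ds\le(E_0+1)Y .
\]
So one of the $K$ neurons, say $j_0$, satisfies $\int G^2ds\le C/\Lambda$, where $G=|\nabla\varphi_F(v_{j_0})|$. For any other of them, put $d=v_j-v_{j_0}$. Then
\[
d'=a_j\big(\nabla\varphi_F(v_j)-\nabla\varphi_F(v_{j_0})\big)+(a_j-a_{j_0})\nabla\varphi_F(v_{j_0}).
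\]
The well is convex and $\varphi_F$ is strongly concave on it. Therefore
\[
\big(|d|^2\big)'\le\Lambda\big(-2c_\delta|d|^2+C|d|G\big)\le\Lambda\big(-c_\delta|d|^2+C_\delta G^2\big).
\]
Since $|d|\le C_\delta$, integration gives $\int|d|^2ds\le C_\delta/\Lambda$. Finally,
\[
|(a_j-a_{j_0})'|=|\varphi_F(v_j)-\varphi_F(v_{j_0})|\le G|d|+C|d|^2,
\]
and the integral of the right-hand side is at most $C_\delta/\Lambda$.
\end{proof}

It remains to describe how a new neuron starts. Let $N$ denote the final width. We allow two kinds of initial values $(a,w,\sigma)\in[-1,1]^3$.
\begin{itemize}
\item[(I)] \emph{Deterministic}: any values with $|w|\ge1/2$ and $aw\ge0$.
\item[(II)] \emph{Random}: $a,w,\sigma$ are independent of each other and of all that precedes their insertion. The weight $w$ has a density bounded by $N$, and $a$ either is zero or has a density bounded by $N$.
\end{itemize}
Case (II) includes the uniform law on $[0,1]$ used in \cite{DLLT}. It also includes $w,\sigma$ uniform on $[-1,1]$ with $a$ uniform on $[-N^{-1/2},N^{-1/2}]$.

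A neuron is \emph{launched} at a given time if, after a sign change if needed, $a\ge0$ and $v\in\La$. Under (I) it is launched at once. Under (II) it may first linger near an unstable equilibrium.

\begin{proposition}\label{launch}
There is a constant $C_1$ with the following property. Fix an $i$-close $F^\circ$ and $T\ge1$, and draw a neuron according to (II). Its initial value avoids, with probability at least $1-CNe^{-cT}$, an exceptional set depending only on $F^\circ$ and $T$. Suppose that it does, and that it evolves by (\ref{flow}) with any continuous $F(s)$ such that
\[
\|F(s)-F^\circ\|\le e^{-C_1T}\qquad(0\le s\le T).
\]
Then it is launched at some time at most $T$, and until then $|(a',v')|\ge e^{-C_1T}$.
\end{proposition}
\begin{proof}
First freeze the output at $F^\circ$. Let $\Gamma(q)$ be the ascent curve of $\varphi_{F^\circ}$ with $\Gamma(0)=v(0)$, followed in both directions until $w=\pm2$. By Proposition \ref{funnel}a), its parameter interval has length at most $C$, and $|\sigma|\le28$ along it. The frozen neuron is $v=\Gamma(q(s))$, $a=q'(s)$, where
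\[
q''=U(q),\qquad U=\varphi_{F^\circ}\circ\Gamma,\qquad \frac{dU}{dq}=|\nabla\varphi_{F^\circ}|^2\ge c^2 .
\]
The exceptional set consists of the initial values for which this neuron has not reached $|w|=2$ by time $T$.

Suppose that $a(0)$ has a density, and fix $v(0)$. Two exceptional solutions whose initial velocities differ by $\Delta$ are at distance at least $\Delta\sinh(cT)/c$ at time $T$. Hence $\Delta\le Ce^{-cT}$. Suppose instead that $a(0)=0$. An exceptional solution satisfies $|q(T)|\ge|U(0)|(\cosh cT-1)/c^2$, so $|\varphi_{F^\circ}(v(0))|\le Ce^{-cT}$. For fixed $\sigma(0)$, this confines $w(0)$ to an interval of length $Ce^{-cT}$. In both cases the exceptional set has probability at most $CNe^{-cT}$.

Now take a nonexceptional neuron. After a sign change, it first reaches $|w|=2$ at $w=2$. The quantity $a^2/2-\int_0^qU$ is conserved, so $|a|\le C$ up to that time. The arc of $\Gamma$ with $1\le w\le2$ lies in $\La$, has parameter length at least $c$, and carries $U\ge c$. Thus $a\ge c$ on arrival. The frozen vector field has Lipschitz constant $C$ near this trajectory. The speed is at least $c$ on arrival, so by Gronwall's inequality it was at least $ce^{-CT}$ throughout.

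The true vector field differs from the frozen one by at most $Ce^{-C_1T}$. The two trajectories, and their velocities, therefore differ by at most $Ce^{(C-C_1)T}$ until the arrival. For large $C_1$, both claims follow.
\end{proof}

\section{The incremental training algorithm}\label{sec:5}
Algorithm \ref{alg} is the ITA of \cite{DLLT} with gradient flow as its local method. An intermediate stage may end at any time at which the gradient test holds, so every tolerance in $(0,1]$ is covered. Such times exist by (\ref{energy}). Standard training is the case $r=1$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State {\bf Data}: positive integers $K_1,\dots,K_r$, with $N=K_1+\dots+K_r$.
\State Initialize $K_1$ neurons and an output bias $b\in[-1,1]$.
\For{$i=1,\dots,r-1$}
\State Run gradient flow on all parameters, and stop at a time when $\|\nabla R_{emp}\|_\infty\le1$.
\State Insert $K_{i+1}$ neurons with zero output weights.
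\EndFor
\State Run gradient flow on all parameters, with no time limit.
\end{algorithmic}
\caption{Incremental training in $r$ stages}\label{alg}
\end{algorithm}

\begin{theorem}\label{main}
Let a base set with a chain of length $k$ be given, and let $\varepsilon>0$. For every sufficiently small $\delta$ there are a constant $C_*$ and functions $F_1,\dots,F_k$, where $F_r$ is computed by a network with $r$ neurons and
\[
\left|\frac{\ell(F_r)}{\ell(0)}-\frac{E_r}{E_0}\right|\le\varepsilon,
\]
such that the following holds. Run Algorithm \ref{alg} on $\D_\delta$ with any $r\le k$ and any $K_1,\dots,K_r$. Assume that either
\begin{itemize}
\item[-] all neurons are initialized according to (I), and $Y\ge C_*N$; or
\item[-] all neurons are initialized according to (II), and $Y\ge(N/\eta)^{C_*}$, where $0<\eta\le1/2$.
\end{itemize}
Then, always in the first case and with probability at least $1-\eta$ in the second, the parameters converge to a local minimum $\theta^*$ of $R_{emp}$ with
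\[
f(\cdot,\theta^*)=Y F_r .
\]
At $\theta^*$, up to sign changes, the neurons of each stage have the same input weight and bias, and positive output weights.
\end{theorem}

Thus $\theta^*$ arises from a network with $r$ neurons by duplication, that is, by the embedding denoted $\gamma_\lambda$ in \cite{FA,DLLT}.

\begin{proof}
Put $\Lambda_i=Y/K_i$. Under (I), let $T=0$. Under (II), let $T=C\log(N/\eta)\ge1$, with $C$ so large that $N$ exceptional events from Proposition \ref{launch} have total probability at most $\eta$. By taking $C_*$ large we may assume, for any prescribed $C_\delta$, that
\begin{equation}\label{large}
\Lambda_i\ge Y/N\ge C_\delta(1+T)e^{2C_1T}.
\end{equation}
Initially $|F|\le2N/Y\le\delta$, so $\ell=E_0+O(\delta)$. Since $\ell$ never increases, $\ell\le E_0+1$ at all times.

Two small constants $\kappa_1$ and $A_*$ are chosen below, in this order and independently of $\delta$. We then take $\delta$ small compared with both. \emph{Group $l$} consists of the neurons introduced at stage $l$. Its \emph{spread} is the largest difference between two of its output weights, after sign changes. The group is \emph{trapped} if its neurons are settled in $\W_l$, its mass $A_l$ is at least $A_*$, and its spread is at most $2\delta\Lambda_l$. In that case each of its output weights is at least $A_*\Lambda_l/2\ge1$.

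We prove by induction on $i$ that
\begin{itemize}
\item[-] stage $i$ lasts longer than $s_i=\kappa_1\Lambda_i$, time being measured from its beginning;
\item[-] at time $s_i$, group $i$ is trapped, with spread at most $\delta\Lambda_i$;
\item[-] the earlier groups are trapped throughout the stage, and group $i$ is trapped from $s_i$ to the end of the stage.
\end{itemize}

We shall use the following continuity argument. Suppose that some groups have been trapped ever since their times $s_l$, and that the remaining neurons have had mass at most $1$. By Proposition \ref{bounds}a), $F$ is moderate with room to spare, so Proposition \ref{well}a) keeps these groups in their wells. By Proposition \ref{drift}, their spreads are at most $\delta\Lambda_l+C_\delta/\Lambda_l<2\delta\Lambda_l$. Hence they remain trapped as long as we can show that $A_l\ge2A_*$ for each of them.

\par\medskip\noindent
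{\em Part a): the earlier groups on $[0,s_i]$.} In Parts a) and b) we follow the flow without regard to the stopping test, and we show that the test fails. Let $F^\circ=0$ if $i=1$, and otherwise let $F^\circ$ be the output at the end of stage $i-1$. In both cases $F^\circ$ is determined before group $i$ is drawn. Using Proposition \ref{bounds}c) when $i>1$, we have $F^\circ=\bar y_{i-1}+O(\delta)$ at the base inputs, and
\begin{equation}\label{level}
\ell\le E_{i-1}+C\delta\quad\text{throughout stage }i .
\end{equation}
For $s\le s_i$, the mass of group $i$ satisfies $m\le(1+Cs)/\Lambda_i\le C\kappa_1$. If $\kappa_1$ is small, then (\ref{level}), (C2) and Proposition \ref{bounds}b) give $A_l\ge c$ for all $l<i$. We require $2A_*\le c$. The earlier groups then remain trapped, and
\begin{equation}\label{frozen}
\|F(s)-F^\circ\|^2\le C\,\frac{1+s}{\Lambda_i}+\frac{C_\delta}Y\qquad(0\le s\le s_i).
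\end{equation}
For $i>1$ this is Proposition \ref{stable}a). For $i=1$ it follows from $|F|\le m+|b|/Y$ and $|b|\le1+Cs$. Decreasing $\kappa_1$ if necessary, we conclude that $F$ is $i$-close on $[0,s_i]$.

\par\medskip\noindent
{\em Part b): the new group on $[0,s_i]$.} Every new neuron is launched by time $T$. Under (I) this is immediate. Under (II) it follows, outside the exceptional events, from Proposition \ref{launch}, whose hypothesis holds by (\ref{large}) and (\ref{frozen}).

After its launch, a neuron follows an ascent curve with parameter $q=\int a\,ds$, as long as $a$ is positive. By Proposition \ref{funnel}b), $a'\ge c$, so $a$ becomes and stays positive. Also $q\ge c(s-T)^2/2$ for $s\ge T$. Hence all new neurons are settled in $\W_i$ from a time $T'=T+C_\delta$ on, and $T'\le s_i/2$ by (\ref{large}).

The speed of a new neuron is at least $e^{-C_1T}$ before its launch and at least $c$ after it. The stopping test requires $\|\theta'\|_\infty\le2/Y$, so it fails on $[0,s_i]$.

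By Proposition \ref{well}c) and (\ref{large}), the spread of group $i$ at time $s_i$ is at most
\[
1+CT'+C\delta^3s_i\le\delta\Lambda_i .
\]
Moreover, (\ref{energy}) gives $\ell'\le-c^2/\Lambda_i$ on $[T',s_i]$. Therefore
\begin{equation}\label{drop}
\ell\le E_{i-1}+C\delta-c^2\kappa_1/2\qquad\text{for }s\ge s_i .
\end{equation}

\par\medskip\noindent
{\em Part c): the rest of the stage.} By (C2), $E(\{1,\dots,i\}\setminus\{l\})\ge E_{i-1}$ for every $l\le i$, with equality for $l=i$. As long as all neurons are settled, (\ref{drop}) and Proposition \ref{bounds}b), with $m=0$, give $A_l\ge c\kappa_1$ for every $l\le i$. We require $2A_*\le c\kappa_1$. Then group $i$ is trapped at time $s_i$, and all groups remain trapped until the stage ends. This completes the induction.

\par\medskip
In the last stage the groups are trapped forever. The parameters are therefore bounded, by Proposition \ref{bounds}a). By {\L}ojasiewicz's theorem, a bounded trajectory of the gradient flow of a real analytic function converges to a stationary point (see \cite{AMA}). At the limit all neurons are settled, and they occupy $\W_1,\dots,\W_r$. By Proposition \ref{stable}b), the limit is a local minimum, each group has merged, and the output is a function $F_r$ that depends only on $r$ and the data. Finally, $\ell(F_r)=E_r+O(\delta)$ by Proposition \ref{bounds}c), and $\ell(0)=E_0+O(\delta)$.
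\end{proof}

\begin{remark}
Inequality (\ref{min}) holds at every width. If the neurons of $\theta^*$ are duplicated further, with positive shares of their output weights, the result is again a local minimum. Growth by such splitting, as in \cite{LWW}, therefore finds no descent direction at $\theta^*$. For $r<k$, inserting a single new neuron does give progress.
\end{remark}

\section{Comparison with standard training}\label{sec:6}
The \emph{relative risk} of an output $F$ is $\ell(F)/\ell(0)$. It is the fraction of the label variance that remains unexplained. We first construct long chains in which all gaps are about equally valuable.

\begin{theorem}\label{hier}
For every $k\ge1$ and $\varepsilon>0$ there is a data set with $7k+1$ distinct inputs, and a constant $C_*$, with the following property. Under either set of assumptions of Theorem \ref{main}, and with the probability stated there, every run of Algorithm \ref{alg} with $r\le k$ stages converges to a local minimum whose relative risk is within $\varepsilon$ of $1-r/k$.
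\end{theorem}
\begin{proof}
Choose $\gamma_1>\dots>\gamma_k$ close to $1$, and a large integer $Q$. Let
\[
x^p=\frac p{8k},\quad \pi_p=Q^{-2p}\quad(0\le p\le k),\qquad y^0=0,\quad y^p=\sqrt{\gamma_p}\,Q^p\quad(p\ge1).
\]
The $i$-th gap is $(x^{i-1},x^i)$. Centering the labels and normalizing the weights affects neither (C1), (C2) nor the ratios $E_r/E_0$, so we compute with these values.

The projection $\bar y_{i-1}$ equals $y$ at the points $p<i-1$. On the block $\{i-1,\dots,k\}$ it equals the weighted mean of the labels, which is $y^{i-1}+O(Q^{i-2})$. For large $Q$ this mean lies strictly between $y^{i-1}$ and $y^i$, and the labels increase. This gives (C1).

On any block $\{p_0,\dots,p_1\}$, the weighted sum of squared deviations from the mean is
\[
\sum_p\pi_p(y^p-y^{p_0})^2-\frac{\big(\sum_p\pi_p(y^p-y^{p_0})\big)^2}{\sum_p\pi_p}\ \longrightarrow\ \sum_{p_0<p\le p_1}\gamma_p\qquad(Q\to\infty).
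\]
Hence $E(S)\to\frac12\sum_{p\notin S}\gamma_p$. For $l<i$, the difference $E(\{1,\dots,i\}\setminus\{l\})-E_{i-1}$ tends to $(\gamma_l-\gamma_i)/2>0$, which gives (C2). Also, $E_r/E_0$ is within $\varepsilon/2$ of $1-r/k$ if the $\gamma_p$ are close enough to $1$ and $Q$ is large. Apply Theorem \ref{main} with $\varepsilon/2$.
\end{proof}

\paragraph{The same final network}
Take $k$ large and $\varepsilon<1/(2k)$. Fix any width $N\ge k$, and let $Y$ be as in the theorem. Standard training of these $N$ neurons explains less than a fraction $2/k$ of the variance. If the same neurons are introduced in $k$ stages, less than a fraction $1/(2k)$ remains unexplained.

\paragraph{The choice of the schedule}
On the same data, no schedule with fewer than $k$ stages reaches relative risk $1/(2k)$, under the assumptions of the theorem. Adding one neuron per stage reaches it with $k$ neurons. The experiments of \cite{DLLT} double the width at each stage, and for large $Y$ that schedule needs $2^{k-1}K_1$ neurons.

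\paragraph{Monotone data}
The failure of standard training does not depend on the special weights used above. Take any base set with at least two inputs and strictly increasing labels, none of them zero. The gap in which the labels change sign is a chain of length one, since (C1) holds and (C2) is empty. By Theorem \ref{main}, six added inputs make standard training converge to copies of one neuron, whose relative risk is close to that of a single step in that gap. Both their total weight and their share of the variance can be made arbitrarily small.

\par\medskip
We finally show that the condition $Y\ge C_*N$ cannot be weakened by more than a constant factor. The argument is the usual one for lazy training \cite{DZPS,COB}.

\begin{proposition}\label{lazy}
Fix $\D_\delta$. Run standard training with $b=0$, all $a_j=0$, and independent $v_j$ uniform on $[1/2,1]\times[-1,1]$, so that (I) holds. If $N\ge C_\delta\big(Y+\log(1/\eta)\big)$, then the risk tends to zero with probability at least $1-\eta$.
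\end{proposition}
\begin{proof}
For fixed $w\ne0$, the meromorphic functions $\sigma\mapsto\tanh(wx^p+\sigma)$ have disjoint sets of poles, so they are linearly independent. The matrix with entries $\mathbb E\,g_v(x^p)g_v(x^{p'})$ is therefore positive definite. By Hoeffding's inequality, with probability at least $1-\eta$,
\[
\frac1N\sum_j\varphi_F(v_j)^2\ge c_\delta\,\ell(F)\qquad\text{for all }F,
\]
as long as every $v_j$ is within a fixed distance $d_\delta>0$ of its initial value. During that time, (\ref{energy}) gives $\ell'\le-c_\delta(N/Y)\ell$, and so $\int\|y-F\|\,ds\le C_\delta Y/N$. By (\ref{flow}),
\[
|a_j|\le C_\delta Y/N,\qquad |v_j-v_j(0)|\le C_\delta(Y/N)^2 .
\]
The last quantity is less than $d_\delta$ if $N/Y$ is large. Hence the estimates hold for all time, and $\ell\to0$.
\end{proof}

Consider the data of Theorem \ref{hier} with $k\ge2$ and $\varepsilon<1/(2k)$, and use this initialization. As $Y\to\infty$, the width that standard training needs in order to reach relative risk $1/(2k)$ with probability $1/2$ is of exact order $Y$. For incremental training, $k$ neurons suffice for all large $Y$.

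\section{Conclusions}\label{sec:7}
We have given data sets on which both premises of \cite{DLLT} are theorems, for shallow tanh networks trained by gradient flow with a large label scale. Standard training converges to a local minimum inherited from a network with one neuron, and incremental training moves past it. More precisely, each stage contributes exactly one distinct neuron to the limit, however many neurons it inserts.

The data are constructed for this purpose and have very unequal weights. The constant $C_*$ is large, and we have not estimated its dependence on $k$. Our results do not cover quasi-Newton methods such as the one used in \cite{DLLT}, insertions far from stationarity, or networks with several hidden layers. It also remains open whether a nearly linear label scale suffices under the random initialization (II), and whether a similar separation holds for typical high-dimensional data.

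\end{document}
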